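\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Truthful Multi-Agent Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent submodular minimization one picks a set from a family $\F\subseteq 2^V$ and splits it among $k$ agents so that the sum of their monotone submodular costs is small. Convex relaxations give good approximations when $\F=\{V\}$ and, more generally, when $\F$ has a bounded blocker. We ask whether these guarantees survive when the agents are strategic and their costs are private.

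We show that they do not, even for mechanisms that are only truthful in expectation and may use arbitrary communication protocols. For $\F=\{V\}$ and three agents there is a $3$-approximation algorithm, but a truthful mechanism with ratio $n^{1/100}$ needs $2^{\Omega(n^{1/100})}$ communication. For two agents we give families with a polylogarithmic approximation algorithm on which a truthful mechanism with ratio $n^{1/2-\epsilon}$ needs $2^{n^{\Omega(1)}}$ communication. The main step shows that, after conditioning on a suitable event, every truthful mechanism for $\F=\{V\}$ with a moderate ratio nearly minimizes a weighted sum of the costs.

\medskip\noindent\textbf{Keywords:} submodular optimization $\cdot$ multi-agent $\cdot$ mechanism design $\cdot$ communication complexity
\end{abstract}

\section{Introduction}

Let $V$ be a ground set of size $n$. By a \emph{cost function} we mean a monotone function $f:2^V\to\R_+$ with $f(\emptyset)=0$ that is \emph{submodular}, so that $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ for all $S,S'$. Given a family $\F\subseteq 2^V$ and a profile $f=(f_1,\dots,f_k)$ of cost functions, the multi-agent problem of Goel et al.\ \cite{GKTW} is
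\[
\mbox{MASO($\F$)}\qquad \OPT(f)=\min\ \sum_{i=1}^k f_i(S_i):\ S_1\uplus\dots\uplus S_k\in\F .
\]
The case $\F=\{V\}$ is known as \emph{minimum submodular cost allocation} (MSCA). Santiago and Shepherd \cite{SS} asked how much approximability is lost in passing from one agent to many, and showed that the loss is often modest. They give a $k$-approximation for MSCA. They also give $k\beta$- and $O(\beta\log n)$-approximations when $\F$ has a \emph{$\beta$-bounded blocker}, meaning that every minimal set which meets all members of $\F$ has size at most $\beta$.

These algorithms take the agents at their word. In applications the agents are suppliers, and a supplier misreports if it pays to do so. The Vickrey--Clarke--Groves (VCG) mechanism removes this incentive, but it needs an exact optimum. Our objective is to decide whether the approximation guarantees can be obtained truthfully as well. We call the loss in approximation factor caused by this requirement the \emph{truthful gap}.

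We use a permissive model. A \emph{mechanism} maps each profile of rational-valued cost functions to a random feasible solution $(S_1,\dots,S_k)$ and to payments $p_1,\dots,p_k$ with finite expectations. It has \emph{ratio} $\alpha$ if $\E\sum_i f_i(S_i)\le\alpha\,\OPT(f)$ for every $f$. It is \emph{truthful in expectation}, or simply \emph{truthful}, if for all reports of the others, agent $i$ minimizes $\E[f_i(S_i)-p_i]$ by reporting $f_i$. Deterministic and universally truthful mechanisms are special cases.

The solution is computed by a blackboard protocol with public coins. In one step an agent writes either an arbitrary bit, or the value $f_i(S)$ of a set $S$ determined by the board and the coins. The \emph{communication} of the mechanism is the worst-case number of steps. This covers value queries and demand queries. Local computation is free, and the payments need not be computed.

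\subsection{Our contributions}

For MSCA with two agents there is no truthful gap. The function $S\mapsto f_1(S)+f_2(V\setminus S)$ is submodular, so VCG can be run with polynomially many value queries \cite{Sch}. Our main result is that a third agent creates a polynomial gap.

\begin{theorem}\label{thm:main}
For every $k\ge3$, every truthful-in-expectation mechanism for MSCA with ratio $n^{1/100}$ has communication $2^{\Omega(n^{1/100})}$.
\end{theorem}

Without incentives, ratio $3+o(1)$ is attainable for three agents in polynomially many steps of the same model. Indeed, $\tau=\max_v\min_i f_i(\{v\})$ satisfies $\tau\le\OPT\le n\tau$. So one may forbid all assignments with $f_i(\{v\})>n\tau$, solve the relaxation of \cite{SS} to additive error $\tau/n$, and round.

The proof adds auxiliary elements of very high cost, each contested by two agents. The way they are assigned reveals the exchange rates that the mechanism is using between the agents. We condition on these rates lying in narrow intervals. The conditioned mechanism turns out to be an approximation scheme, and no such scheme has small communication. The difficulty is that an approximation guarantee says nothing about the original elements once more expensive ones are present. We recover control of them from a differential equation that truthfulness imposes.

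For other families, two agents already suffice and the exponent is much larger.

\begin{theorem}\label{thm:blocker}
For every $\epsilon>0$ there are $\gamma>0$ and, for infinitely many $n$, an upwards closed family $\F$ with the following properties. Its blocker is $(\log n)^{O(1/\epsilon)}$-bounded and its blocking relaxation has a polytime separation oracle. Every truthful-in-expectation mechanism for MASO($\F$) with two agents and ratio $n^{1/2-\epsilon}$ has communication at least $2^{n^\gamma}$.
\end{theorem}

By \cite{SS} these families have polytime polylogarithmic approximations. Theorem~\ref{thm:blocker} uses only polynomially bounded integer costs, and it remains true if the sets $S_i$ may overlap. A single agent can simply announce an optimal set, so the number of agents in each theorem is the least possible.

\subsection{Some consequences for multi-agent optimization}

\begin{example}[Procurement Auctions]
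A buyer needs every item of $V$, and the sellers have economies of scale. Theorem~\ref{thm:main} rules out efficient truthful auctions with any subpolynomial ratio. The picture is very different for selling $n$ items to submodular buyers. There, truthful mechanisms with polynomial communication achieve ratio $(\log\log n)^{O(1)}$ \cite{AKS}.
\end{example}

\begin{example}[From Rounding to Mechanisms]
For packing problems, Lavi and Swamy \cite{LS} turn a rounding algorithm into a truthful-in-expectation mechanism with the same ratio. Minooei and Swamy \cite{MS} sought such results for covering problems, and obtained one for facility location with additive costs. Our theorems show that there is no efficient transformation of this kind for submodular covering, even when the relaxation has a constant integrality gap.
\end{example}

\subsection{Related work}

\textbf{Multi-agent Minimization.} MSCA has a tight $O(\log n)$-approximation \cite{ST}, which can also be obtained from the Lov\'asz extension \cite{CE}. Nontrivial families $\F$ were studied in \cite{GKTW,SS}. Nisan and Ronen \cite{NR} showed that for cost minimization problems a truthful VCG-based mechanism is either optimal or has unbounded ratio. That result does not restrict other mechanisms.

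\textbf{Hardness of Truthfulness.} For auctions with submodular buyers and \emph{value queries only}, polynomial lower bounds are due to Dobzinski \cite{Dob} for universally truthful mechanisms and to Dughmi and Vondr\'ak \cite{DV} for truthfulness in expectation. Demand queries circumvent both. In the communication model, Papadimitriou, Schapira and Singer \cite{PSS} proved a polynomial separation for deterministic mechanisms for public projects. For combinatorial auctions, Assadi et al.\ \cite{AKSW} and Ron et al.\ \cite{RTWZ} proved constant-factor separations, which do not cover truthfulness in expectation. Stronger bounds hold if the protocol itself must have dominant strategies \cite{DRV,Qiu}. We know of no published communication separation between truthful-in-expectation mechanisms and algorithms.

\textbf{Characterizations and Tools.} Roberts \cite{Rob} showed that deterministic truthful mechanisms on unrestricted domains optimize an affine objective. For task allocation, two-agent deterministic analogues appear in \cite{DS,CKK}, and \cite{CKK} explains why more agents are difficult. Proposition~\ref{prop:potential} below is an approximate statement of this type for three agents and lotteries. Aggregating preferences through a common potential is an idea from \cite{JMM}. Equation \eqref{eq:john} is the ultrahyperbolic equation of John \cite{John}, though we use none of its theory. The rank functions of Section~\ref{sec:blocker} are a simple case of a construction of Balcan and Harvey \cite{BH}, and the codes there are standard locally decodable Reed--Muller codes. Both proofs end with the following result.

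\begin{theorem}[\cite{KS,Raz}]\label{thm:disj}
Two parties hold subsets of a universe of size $u$, which share at most one element. Deciding with bounded error whether they share an element takes $\Omega(u)$ bits, even with public coins.
\end{theorem}

\section{Truthful cost allocation with three agents}

We first record the form of truthfulness used throughout. Fix the reports of the other agents, and let $\Pi(f_i)=\E_{f_i}[f_i(S_i)-p_i]$, where the subscript is the report. An agent of type $f_i'$ does not gain by reporting $f_i$, so
\begin{equation}\label{eq:ic}
\Pi(f_i')\le\Pi(f_i)+\E_{f_i}\big[f_i'(S_i)-f_i(S_i)\big].
\end{equation}

\subsection{The smooth formulation}

Fix a truthful mechanism for MSCA with ratio $\alpha$. Let $R=100\lceil\alpha\rceil$, let $1/h$ be a sufficiently large multiple of $R$, and let $m=h^{-7}$. The index $j$ always ranges over $\{2,3\}$. Write
\[
V=U\uplus A_2\uplus A_3,\qquad A_j=\{b_j,u_j,v_j,d_{j,1},\dots,d_{j,m}\}.
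\]
A partition $(S_1,S_2,S_3)$ of $V$ is \emph{admissible} if $A_j\subseteq S_1\cup S_j$ for both $j$. Let $\C$ be the cone of real cost functions on $V$. For $F\in\C^3$, let $\OPT(F)$ be the least cost of an admissible partition. The next lemma is proved in Appendix~\ref{app:smooth} by adding noise to the reports.

\begin{lemma}\label{lem:smooth}
There are a rule assigning to each $F\in\C^3$ a distribution on admissible partitions, and smooth functions $P_1,P_2,P_3:\C^3\to\R$, with the following properties.
\begin{enumerate}
\item[(a)] The rule is smooth, and its derivatives of each order are uniformly bounded.
\item[(b)] $P_i$ is concave in $F_i$. Its derivative with respect to $F_i$, along any set function $y$ with $y(\emptyset)=0$, is $\E_F\,y(S_i)$.
\item[(c)] $\E_F\sum_iF_i(S_i)\le\alpha(\OPT(F)+3)$.
\item[(d)] The rule is a pointwise limit of rules that run the mechanism once. In each of them, the value that agent $i$ reports for $S$ depends only on $S$, $F_i(S)$ and public coins.
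\end{enumerate}
\end{lemma}

For $e\in A_j$, let $\partial_c$ and $\partial_s$ be the derivatives with respect to an additive cost on $e$ for agent $1$ and for agent $j$ respectively. Exactly one of these agents receives $e$, so (b) gives
\begin{equation}\label{eq:one}
\partial_cP_1+\partial_sP_j=1 .
\end{equation}
Define $\partial_{c'},\partial_{s'}$ likewise for a second element $e'\in A_j$. Then $\partial_{s'}\partial_cP_1=-\partial_{s'}\partial_sP_j=\partial_s\partial_{c'}P_1$. Differentiating once more shows that, for every set function $y$, the expectation $Y=\E_F\,y(S_1)$ satisfies
\begin{equation}\label{eq:john}
\partial_c\partial_{s'}Y=\partial_{c'}\partial_sY .
\end{equation}

\subsection{The embedding}

We call $u_j,v_j$ the \emph{main dials} and $d_{j,1},\dots,d_{j,m}$ the \emph{spare dials}. Each dial $e\in A_j$ has a \emph{position} $x_e\in[0,1]$ and a \emph{scale} $t_e>0$. It carries the additive cost $t_ex_e$ for agent $1$ and $t_e(1-x_e)$ for agent $j$. Put $Q=\{u_2,v_2,u_3,v_3\}$ and $U^+=U\cup\{b_2,b_3\}$. We will condition on the event
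\[
\Ev:\quad S_1\cap Q=\{u_2,u_3\}.
\]
Informally, $\Ev$ says that the point where the mechanism switches from agent $1$ to agent $j$ lies between the positions of $u_j$ and $v_j$. The elements $b_j$ serve to tell the other agents when $\Ev$ fails.

Let $T$ be a large number. Let $f$ be a profile of cost functions on $U$ with values in $[0,R]$, and write $f_i(S)$ for $f_i(S\cap U)$. We embed $f$ as the profile $F$ given by the dial costs plus
\begin{align*}
\text{agent }1:\quad& T^2f_1(S)\,\one[v_2,v_3\notin S]+T^4|S\cap U^+|\,\one[\{u_2,u_3\}\not\subseteq S]\\
&\qquad+\omega\,\one[S\cap Q=\{u_2,u_3\}]+T^5\sqrt{|S\cap Q|},\\
\text{agent }j:\quad& \big(T^2f_j(S)+T|S\cap U|\big)\one[b_j\notin S]+T^3\,\one[b_j\in S].
\end{align*}
Here $\omega$ is uniform in $[0,T^3]$. These are cost functions for large $T$. For agent $1$, the marginal costs of the elements of $U^+$ are nonnegative and nonincreasing, while the last term dominates all first and second differences within $Q$. For agent $j$ the claim is immediate.

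The scales are random and independent. We take $\log_Tt_e$ uniform in $[11,12]$ for $u_3,v_3$, in $[13,14]$ for $u_2,v_2$, and in $[15,16]$ for the spare dials. Below, $o(1)$ refers to $T\to\infty$ with $n,\alpha,h$ fixed, and is uniform in $f$ and in the positions. Constants in $O(\cdot)$ are absolute, except in bounds that involve $T$.

\begin{lemma}\label{lem:two}
Let $y:2^V\to[0,1]$. Let $Y(x,w)$ be the expectation of $y(S_1)$, averaged over $\omega$ and the scales, when two dials of the same $A_j$ have positions $x,w$ and all other positions are fixed.
\begin{enumerate}
\item[(a)] Fix $\eta>0$. If $x\le x'$ and $x'+\eta\le w\le w'$, then
$Y(x',w')-Y(x,w')=Y(x',w)-Y(x,w)+o(1)$.
\item[(b)] $\int_0^1Y(x,0)\,dx\le Y(1,0)+\int_0^1Y(0,w)\,dw+\int_0^1Y(x,1)\,dx+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t,t'$ be the two scales, and put $\D=t\partial_t$ and $\D'=t'\partial_{t'}$. From $c=tx$ and $s=t(1-x)$ we get
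\begin{equation}\label{eq:polar}
t\partial_c=\D+(1-x)\partial_x,\qquad t\partial_s=\D-x\partial_x .
\end{equation}
Before averaging, \eqref{eq:john} therefore reads $(x-w)\partial_x\partial_wY=\partial_w\D Y-\partial_x\D'Y$. The average of $\D Y$ over a log-uniform scale is a difference of two values of $Y$ divided by $\ln T$. So after averaging,
\[
(x-w)\,\partial_x\partial_wY=\partial_w\varphi-\partial_x\varphi',\qquad |\varphi|,|\varphi'|\le 1/\ln T .
\]
For (a), divide by $x-w$ and integrate over the rectangle. Integration by parts bounds the right side by $O(\eta^{-2}/\ln T)$. For (b), integrate over $[0,1]^2$ without dividing. This gives
\[
Y(0,1)-Y(1,0)+\int_0^1\!\big(Y(1,w)-Y(0,w)\big)dw-\int_0^1\!\big(Y(x,1)-Y(x,0)\big)dx=o(1),
\]
and (b) follows since $Y\ge0$.
\end{proof}

We now fix the spare dials. Choose $r_2,r_3\in[m]$ uniformly and independently. Put $d_{j,r}$ at position $0$ if $r\le r_j$, and at position $1$ otherwise. We write $\av{\cdot}$ for the expectation over $r_2,r_3,\omega$, the scales and the partition. It is a function of $f$ and of the point of $[0,1]^4$ formed by the positions of the main dials. The cube counts as one of its own faces.

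\subsection{Small costs in the presence of large ones}

At a vertex of the cube every dial is free for some agent, so the approximation guarantee controls the elements of $U^+$. The next lemma carries this control into the interior.

\begin{lemma}\label{lem:faces}
Let $y:2^V\to[0,1]$. The average of $\av{y(S_1)}$ over any face of $[0,1]^4$ is at most the sum of its values at the vertices of that face, plus $30/m+o(1)$.
\end{lemma}
\begin{proof}
Let a main dial $e\in A_j$ have position $x$, and fix the other three. We show that
\begin{equation}\label{eq:edge}
\int_0^1\av{y(S_1)}\,dx\le\av{y(S_1)}\big|_{x=0}+\av{y(S_1)}\big|_{x=1}+2/m+o(1).
\end{equation}
The lemma follows by treating one coordinate after another, which uses \eqref{eq:edge} at most $15$ times.

Fix the spare dials outside $A_j$. Let $Y_r(x,w)$ be the expectation of $y(S_1)$ when $d_{j,r}$ is at $w$, the earlier spare dials of $A_j$ are at $0$, and the later ones are at $1$. If $w\in\{0,1\}$ then $\OPT(F)=O(T^{14})$. So by Lemma~\ref{lem:smooth}(c), with probability $1-o(1)$ the dial $d_{j,r}$ goes to agent $1$ when $w=0$ and to agent $j$ when $w=1$. Applying Lemma~\ref{lem:two}(b) to the function $y(S)\one[d_{j,r}\in S]$ now gives
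\begin{equation}\label{eq:square}
\int_0^1Y_r(x,0)\,dx\le Y_r(1,0)+\int_0^1Y_r(0,w)\,dw+o(1).
\end{equation}

Next fix $w\in[0,1-1/m]$ and put $w_r=w+r/m^2$. Let $Z_r$ be the expectation of $y(S_1)$ when $x=0$, the dials $d_{j,1},\dots,d_{j,r}$ are at $0$, and $d_{j,r'}$ is at $w_{r'}$ for each $r'>r$. By Lemma~\ref{lem:two}(a), moving a later dial $d_{j,r'}$ from $1$ to $w_{r'}$ changes the effect of moving $d_{j,r}$ from $0$ to $w_r$ by only $o(1)$. Hence
\[
Y_r(0,w_r)-Y_r(0,0)=Z_{r-1}-Z_r+o(1).
\]
The sum over $r$ telescopes and is at most $1+o(1)$. As $w$ varies, $w_r$ covers all of $[0,1]$ except a set of measure $1/m$. So for uniform $r$,
\[
\E_r\int_0^1Y_r(0,w)\,dw\le\E_rY_r(0,0)+2/m+o(1).
\]
Together with \eqref{eq:square} this proves \eqref{eq:edge}.
\end{proof}

Call a partition \emph{regular} if one of the following holds:
\begin{itemize}
\item $S_1$ misses some $u_j$, and $S_1\cap U^+=\emptyset$;
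\item $S_1$ contains $u_2,u_3$ and some $v_j$, and $U^+\subseteq S_1$;
\item $\Ev$ occurs, and $b_2,b_3\in S_1$.
\end{itemize}
Regularity depends only on $S_1$. Let $\ell_1=\one[v_2,v_3\notin S_1]$ and $\ell_j=\one[b_j\notin S_j]$. These are the factors that multiply $T^2f_i$ in the embedding. In each of the three cases one checks that
\begin{equation}\label{eq:visible}
\ell_i\,y(S_i\cap U)=\one_{\Ev}\,y(S_i\cap U)\qquad\text{for all $i$ and all $y$ with $y(\emptyset)=0$.}
\end{equation}
Thus on regular partitions all three agents feel the instance $f$ on the same event.

Let $f^{i\to0}$ be $f$ with $f_i$ replaced by zero, and write $P_i(f)$ for $P_i$ at the embedded profile. Define
\[
\mu(f)=\av{\one_\Ev},\qquad
\Psi_i(f)=T^{-2}\av{P_i(f)-P_i(f^{i\to0})}=\int_0^1\av{\ell_if_i(S_i)}_{(\tau f_i,f_{-i})}\,d\tau ,
\]
where the subscript is the profile being embedded. Note that $0\le\Psi_i\le R$. A nonnegative function is \emph{small} on a face of the cube if its average there is $O(1/m)+o(1)$.

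\begin{lemma}\label{lem:small}
The following are small on every face: the probability of an irregular partition; $\Psi_1(f)/R$, if $\OPT(f)=0$; and $\Psi_j(f)/R$, if $f_1=0$. Moreover, for every $f$, the functions $\mu(f)$ and $\Psi_i(f)/R$ are small on the faces $x_{v_j}=0$ and $x_{u_j}=1$.
\end{lemma}
\begin{proof}
Consider a vertex of the cube, and let $Q_0$ be the set of main dials at position $0$. Then $\OPT(F)=O(T^5)$, so $S_1\cap Q=Q_0$ with probability $1-O(T^{-6})$.

We first discard the costs that agent $1$ is sure to incur. Obtain $F_1'$ from $F_1$ by deleting the terms with coefficients $\omega$ and $T^5$, and by evaluating the two remaining indicators at $Q_0$ instead of $S$. The difference $F_1-F_1'$ is $O(T^5)$ everywhere, and it equals a constant $\kappa$ on the sets with $S\cap Q=Q_0$. For $y\in\C$ with $y(V)\le1$, the probability bound above holds on the whole segment from $F_1'+y$ to $F_1+y$. Hence
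\[
P_1(F_1+y,F_2,F_3)-P_1(F_1'+y,F_2,F_3)=\kappa+O(1/T).
\]
The second derivatives of $P_1$ in $F_1$ are uniformly bounded, and $\C$ is full-dimensional. So the two gradients at $y=0$ differ by $o(1)$. By Lemma~\ref{lem:smooth}(b), the law of $S_1$ is the same under $F_1$ and $F_1'$, up to $o(1)$.

Now apply Lemma~\ref{lem:smooth}(c) to $(F_1',F_2,F_3)$. There are three observations.
\begin{itemize}
\item If $Q_0$ misses some $u_j$, the optimum is at most $2T^3$, while every element of $U^+$ costs agent $1$ at least $T^4$. So $S_1\cap U^+=\emptyset$ with probability $1-o(1)$.
\item If $u_2,u_3\in Q_0$, the optimum is $O(T^2)$, so $b_2,b_3\in S_1$ with probability $1-o(1)$. If in addition $f_1=0$ or $Q_0$ contains some $v_j$, the optimum is $0$. Every element of $U^+$ costs the other agents at least $T$, so then $U^+\subseteq S_1$ with probability $1-o(1)$.
\item If $Q_0=\{u_2,u_3\}$ and $\OPT(f)=0$, then the optimum for the embedding of $(\tau f_1,f_2,f_3)$ is $O(T)$. So $\E f_1(S_1)=o(1)$ whenever $\tau\ge T^{-1/2}$.
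\end{itemize}
We feed these vertex estimates into Lemma~\ref{lem:faces}. The indicator of irregularity gives the first claim. The function $\ell_1f_1(S_1)/R$, integrated over $\tau$, gives the second. The indicator of ``$\Ev$ and $U\not\subseteq S_1$'' gives the third, by \eqref{eq:visible} and the first claim. Finally, $\mu(f)=o(1)$ at every vertex with $x_{v_j}=0$ or $x_{u_j}=1$. So $\mu(f)$ is small on these faces, and by \eqref{eq:visible} so is $\Psi_i(f)/R$.
\end{proof}

\subsection{A common potential}

We next place each pair $u_j,v_j$ close together while keeping $\Ev$ reasonably likely. Let $I_s=[sh,(s+1)h]$.

\begin{lemma}\label{lem:window}
For large $T$ there are integers $s_2,s_3$ such that the box
$W=\{x: x_{u_j}\in I_{s_j},\ x_{v_j}\in I_{s_j+3}\text{ for both }j\}$ lies in $[1/R,1-1/R]^4$, and the average $\mu_0$ of $\mu(0)$ over $W$ is at least $h^2/2$.
\end{lemma}
\begin{proof}
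Take $f=0$. For one pair, write $\mu[a,b]$ for the value of $\mu$ when $u_j$ is at $a$ and $v_j$ is at $b$. Lemma~\ref{lem:two}(a) and $\mu\ge0$ give
\begin{equation}\label{eq:subadd}
\mu[a,b']\le\mu[a,b]+\mu[a',b']+o(1)\qquad\text{if } a\le a',\ a'+h\le b\le b'.
\end{equation}
Let $a$ and $b$ lie in the first and the last interval $I_s$ contained in $[1/R,1-1/R]$. Two uses of \eqref{eq:subadd} give
$\mu[0,1]\le\mu[0,a+h]+\mu[a,b]+\mu[b-h,1]+o(1)$.

Suppose that $j=2$, or that $j=3$ and the pair $u_2,v_2$ is at $[0,1]$. At $[0,a+h]$ the optimum is at most $(3/R+o(1))t_{v_j}$, while giving $v_j$ to agent $j$ costs at least $(1-3/R)t_{v_j}$. So $\mu[0,a+h]\le4\alpha/R\le1/25$, and similarly $\mu[b-h,1]\le1/25$.

With both pairs at $[0,1]$ we have $\mu=1-o(1)$. Move first the pair with $j=3$, and then the pair with $j=2$, to positions $[a,b]$ as above. This leaves $\mu\ge3/4$. Now average over the intervals and apply \eqref{eq:subadd} repeatedly with $a\in I_s$, $a'\in I_{s+1}$ and $b\in I_{s+3}$. This bounds $3/4-o(1)$ by the sum of the averages of $\mu$ over at most $h^{-2}$ boxes of the required form.
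\end{proof}

Fix $T$ so large that all $o(1)$ terms are below $1/m$. Put $\theta_j=s_jh$, $\lambda_j=\theta_j/(1-\theta_j)$ and $\lambda_1=1$. A \emph{unit profile} is a profile $g$ of cost functions on $U$ with values in $[0,1]$. To \emph{run} $g$, we embed $f_i=g_i/\lambda_i$ with the main dials uniform in $W$, and apply the rule. Note that $f_i\le R$. We write $\E^*_g$ for expectation in this experiment conditioned on $\Ev$.

\begin{proposition}\label{prop:potential}
When any unit profile is run, $\Ev$ has probability at least $h^2/4$. Moreover, there are $\varepsilon=O(hR^2)$ and a function $\Phi\ge0$ on unit profiles such that $\Phi(g)\le\varepsilon$ if $\OPT(g)=0$, and for all unit profiles $g$ and $(g_i',g_{-i})$,
\begin{equation}\label{eq:potential}
\Phi(g_i',g_{-i})\le\Phi(g)+\E^*_g\big[g_i'(S_i)-g_i(S_i)\big]+\varepsilon .
\end{equation}
\end{proposition}
\begin{proof}
A bar denotes the average over $W$. A function that is small on the cube has average $O(1/(mh^4))=O(h^3)=O(h\mu_0)$ over $W$.

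{\sc Step 1: an identity.} Fix one change to the embedded cost of agent $1$ and one to that of agent $j$, neither involving the dial costs. Let $\Gamma_1,\Gamma_j$ be the resulting mixed second differences of $P_1,P_j$, divided by a common constant, and suppose both are $O(R)$. Let $G_1,G_j$ be their averages. For a main dial in $A_j$ with position $x$, equations \eqref{eq:one} and \eqref{eq:polar} give $(1-x)\partial_x\Gamma_1-x\partial_x\Gamma_j=-\D(\Gamma_1+\Gamma_j)$. The right side averages to $o(1)$. Therefore
\begin{equation}\label{eq:ode}
\partial_x\big[(1-x)G_1-xG_j\big]=-(G_1+G_j)+o(1).
\end{equation}

{\sc Step 2: the probability of $\Ev$ hardly depends on $f$.} By Lemma~\ref{lem:smooth}(b), $\mu(f)$ is the average of $T^{-3}(P_1|_{\omega=T^3}-P_1|_{\omega=0})$. Changing $f_1$ moves $P_1$ by at most $RT^2$, so it moves $\mu$ by $o(1)$.

For $f_j$, use Step 1 with the changes $\omega:0\to T^3$ and $0\to f_j$, and divide by $T^3$. Then $G_1=\mu(f)-\mu(f^{j\to0})$ and $|G_j|\le2R/T$. So for $x\le1-1/R$, equation \eqref{eq:ode} says that $G_1-xG_j/(1-x)$ has derivative $o(1)$. Along the dial $v_j$, it follows that $G_1$ is within $o(1)$ of its value on the face $x_{v_j}=0$. There $|G_1|$ is small by Lemma~\ref{lem:small}. Setting $f_1,f_2,f_3$ to zero in turn, we get
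\[
\bar\mu(f)=\mu_0(1+O(h)).
\]
This proves the first claim. With \eqref{eq:visible} it also gives $\bar\Psi_i(f)=O(R\mu_0)$.

{\sc Step 3: the $\Psi_i$ are nearly proportional.} Use Step 1 with the changes $0\to f_1$ and $0\to f_j$, and divide by $T^2$. Then
\[
G_1=\Psi_1(f)-\Psi_1(f^{j\to0}),\qquad G_j=\Psi_j(f)-\Psi_j(f^{1\to0}).
\]
By Lemma~\ref{lem:small}, the two subtracted terms are $R$ times functions that are small on every face. Integrate \eqref{eq:ode} along $v_j$ starting from $0$, and along $u_j$ starting from $1$:
\begin{align*}
(1-x_{v_j})G_1-x_{v_j}G_j&=G_1|_{x_{v_j}=0}-\int_0^{x_{v_j}}(G_1+G_j)+o(1),\\
(1-x_{u_j})G_1-x_{u_j}G_j&=-G_j|_{x_{u_j}=1}+\int_{x_{u_j}}^1(G_1+G_j)+o(1).
\end{align*}
Lemma~\ref{lem:small} bounds the boundary terms, and $\Psi_1(f),\Psi_j(f)\ge0$. So there is a function $\zeta$, small on the cube, such that
\[
(1-x_{v_j})\Psi_1(f)-x_{v_j}\Psi_j(f)\le R\zeta,\qquad
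(1-x_{u_j})\Psi_1(f)-x_{u_j}\Psi_j(f)\ge-R\zeta .
\]
On $W$ both positions are within $4h$ of $\theta_j$. Thus $|(1-\theta_j)\Psi_1-\theta_j\Psi_j|\le4h(\Psi_1+\Psi_j)+R\zeta$ there. Averaging and dividing by $1-\theta_j\ge1/R$ gives
\begin{equation}\label{eq:prop}
|\bar\Psi_1(f)-\lambda_j\bar\Psi_j(f)|=O(hR^2\mu_0).
\end{equation}

{\sc Step 4: the potential.} Let $\Phi(g)=\bar\Psi_1(f)/\mu_0$. If $\OPT(g)=0$ then $\Phi(g)=O(hR)$ by Lemma~\ref{lem:small}. Let $f_i'=g_i'/\lambda_i$. Concavity of $P_i$, together with \eqref{eq:visible} and the bound on irregular partitions, gives
\[
\lambda_i\bar\Psi_i(f_i',f_{-i})\le\lambda_i\bar\Psi_i(f)+\bar\mu(f)\,\E_g^*\big[g_i'(S_i)-g_i(S_i)\big]+O(h\mu_0).
\]
Divide by $\mu_0$ and apply Step 2 and \eqref{eq:prop}.
\end{proof}

Inequality \eqref{eq:potential} has the form of \eqref{eq:ic}, but now a single function serves all three agents. This forces near-optimal solutions.

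\begin{lemma}\label{lem:opt}
Let $J\ge2$ be an integer with $\varepsilon\le J^{-3}$, and let $L=J^2+J$. Let $a=(r,r,r)+z$, where $r\in[J^2]$ and $z\in[J]^3$ are uniform and independent. For a unit profile $g$, put $g^a_i=a_ig_i/L$. Then
\[
\E_a\,\E^*_{g^a}\sum_ig_i(S_i)\le\OPT(g)+O(1/J).
\]
\end{lemma}
\begin{proof}
Let $(O_1,O_2,O_3)$ be optimal for $g$, and let $o_i(S)=\one[S\not\subseteq O_i]$. Then $\OPT(o)=0$, and $g_i-o_i\le g_i(O_i)$ everywhere. Changing $o$ to $g$ one agent at a time in \eqref{eq:potential} gives $\Phi(g)\le\OPT(g)+4\varepsilon$. This holds for every unit profile. So $\psi(a)=\Phi(g^a)$ lies in $[0,\OPT(g)+4\varepsilon]$ for all $a\in\{0,\dots,L\}^3$.

Let $e_i$ be the $i$th unit vector and let $\delta_i(a)=\psi(a)-\psi(a-e_i)$. By \eqref{eq:potential},
\[
\E^*_{g^a}\,g_i(S_i)\le L(\delta_i(a)+\varepsilon),\qquad|\delta_i(a)|\le1/L+\varepsilon\le2/L .
\]
The laws of $a$, $a-e_1$ and $a-e_1-e_2$ are within total variation distance $2/J$. Hence
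\[
\E_a\sum_i\delta_i(a)=\E_a\big[\psi(a)-\psi(a-(1,1,1))\big]+O\Big(\frac1{JL}\Big)\le\frac{\OPT(g)+4\varepsilon}{J^2}+O\Big(\frac1{JL}\Big),
\]
where the inequality comes from telescoping over $r$. Multiply by $L$, and use $\OPT(g)\le1$ and $L\varepsilon=O(1/J)$.
\end{proof}

\subsection{A truthful gap of $n^{1/100}$}

It remains to show that optimal solutions for three agents are hard to find.

\begin{lemma}\label{lem:hard}
For $\A,\B\subseteq\{0,1\}^N$ there are cost functions $\hat g_1,\hat g_2,\hat g_3$ on $4N$ elements with integer values at most $H=O(N^4)$. The first depends only on $\A$, the second only on $\B$, and the third on neither. If $\A\cap\B\ne\emptyset$, then a member of $\A\cap\B$ can be read off from any optimal partition.
\end{lemma}
\begin{proof}
The elements are $X=\{x_t\}$, $Y=\{y_t^0,y_t^1\}$ and $Z=\{z_t\}$, for $t\in[N]$. For $\sigma\in\{0,1\}^N$ let $Y_\sigma=\{y_t^{\sigma_t}:t\in[N]\}$. Let $\A'=\{Y_\sigma:\sigma\in\A\}$ and $\B'=\{Y\setminus Y_\sigma:\sigma\in\B\}$.

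For a family $\mathcal G$ of $N$-subsets of $Y$, put $r_{\mathcal G}(S)=2\min(|S|,N)-\one[S\in\mathcal G]$. Its marginals at a set $S$ are $2$ if $|S|<N-1$, lie in $\{1,2\}$ if $|S|=N-1$, lie in $\{0,1\}$ if $|S|=N$, and are $0$ otherwise. So it is a cost function. Let $\phi(S)=(S\cap Y)\cup\{y_t^1:z_t\in S\}$ and $K=5N$, and define
\begin{align*}
\hat g_1(S)&=r_{\A'}(\phi(S))+K|\phi(S)|+K^3|S\cap X|,\\
\hat g_2(S)&=r_{\B'}(S\cap Y)+K^2\,|\{t:S\cap\{x_t,y_t^0\}\ne\emptyset\}|+K^3|S\cap Z|,\\
\hat g_3(S)&=K^2\,|\{t:S\cap\{x_t,z_t\}\ne\emptyset\}|+K^3|S\cap Y| .
\end{align*}
These are cost functions, since $\phi$ preserves unions.

Let $\sigma\in\A\cap\B$. Give $Y_\sigma$ to agent $1$ and the rest of $Y$ to agent $2$. If $\sigma_t=1$, give $z_t$ to agent $1$ and $x_t$ to agent $2$. Otherwise give both to agent $3$. The total cost is $NK^2+NK+4N-2$.

Consider any partition of at most this cost. It incurs no charge $K^3$. Each $x_t$ causes a charge $K^2$, so there is exactly one such charge for each $t$. Hence agent $1$ holds $y_t^0$ or $z_t$ for every $t$. The cost bound also forces $|\phi(S_1)|\le N$, so $\phi(S_1)=Y_{\sigma'}$ for some $\sigma'$. Then $S_2\supseteq Y\setminus Y_{\sigma'}$. Both $r$-terms must equal $2N-1$, which means that $\sigma'\in\A\cap\B$.
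\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=n^{1/100}$ and $N=\lceil\alpha\rceil$. Choose $J=O(N^4)$ so that the error in Lemma~\ref{lem:opt} is at most $1/(2H)$. Then choose $1/h=O(R^2J^3)=O(N^{14})$ so that $\varepsilon\le J^{-3}$. Now $m=O(N^{98})=o(n)$, so $|U|\ge4N$ for large $n$.

Given $\A$ and $\B$, let $g=\hat g/H$, with zero cost on the surplus elements of $U$. Draw $a$ and run $g^a$. Suppose that $\A\cap\B\neq\emptyset$. A nonoptimal partition of $U$ costs at least $\OPT(g)+1/H$. So by Lemma~\ref{lem:opt} and Proposition~\ref{prop:potential}, the induced partition of $U$ is optimal with probability at least $h^2/8$. There are finitely many pairs $(\A,\B)$. By dominated convergence, one of the approximating rules in Lemma~\ref{lem:smooth}(d) succeeds with probability at least $h^2/9$ on all intersecting pairs.

Two parties holding $\A$ and $\B$ can simulate this rule. The numbers $T,W,\lambda_j$ do not depend on $\A,\B$, and all the randomness is public. A reported value is determined by public data and an integer $\hat g_i(S)\le H$, so each step takes $O(\log n)$ bits. The parties repeat the simulation $O(h^{-2})$ times and test each candidate string for membership in both sets. This decides disjointness on a universe of size $2^N$. By Theorem~\ref{thm:disj}, the communication of the mechanism is $\Omega(2^Nh^2/\log n)=2^{\Omega(N)}$.
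\end{proof}

\section{Two agents and bounded blocker families}\label{sec:blocker}

In this section we prove Theorem~\ref{thm:blocker} by a separate and more direct argument. A mechanism with a good ratio cannot charge an agent much for avoiding elements that some cheap solution also avoids. Along a long chain of such requests, a typical request is therefore almost free, and truthfulness forces the mechanism to grant it. We arrange that granting the requests of both agents solves a disjointness problem.

\subsection{Most requests are granted}

\begin{lemma}\label{lem:chain}
Consider a truthful mechanism with ratio $\alpha$, and fix the reports of all agents other than $i$. Let $Z_1,\dots,Z_L$ be disjoint sets of size $N$, and let $z_\ell(S)=|S\cap(Z_1\cup\dots\cup Z_\ell)|$. Let $b,\rho_1,\dots,\rho_L$ be rational cost functions with $\rho_\ell(S)\le B+|S\cap Z_\ell|$ for all $S$. Suppose that $\OPT\le N$ when agent $i$ has cost $b+z_L$. Then for $f^\ell=b+z_{\ell-1}+\rho_\ell$,
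\[
\frac1L\sum_{\ell=1}^L\E_{f^\ell}\,\rho_\ell(S_i)\le B+\frac{\alpha N(\log_2L+2)}{L}.
\]
\end{lemma}
\begin{proof}
Two uses of \eqref{eq:ic} give
\[
\E_{f^\ell}\,\rho_\ell(S_i)\le\Pi(f^\ell)-\Pi(b+z_{\ell-1})\le B+\Pi(b+z_\ell)-\Pi(b+z_{\ell-1}).
\]
After summing over $\ell$, it remains to bound $\Pi(b+z_L)-\Pi(b)$. For $t=2^{-1},2^{-2},\dots$, inequality \eqref{eq:ic} and the ratio give
\[
\Pi(b+2tz_L)-\Pi(b+tz_L)\le\E_{b+tz_L}[tz_L(S_i)]\le\alpha N .
\]
After $\lceil\log_2L\rceil$ halvings we have $t\le1/L$, and then $\Pi(b+tz_L)-\Pi(b)\le tLN\le N$.
\end{proof}

\subsection{The feasible family}

Fix an integer $a\ge3$ and a large power of two $d$. Put $q=d^a$, $N=q^d$, $s=N^{1/a}$ and $L=N^{1-2/a}$. Choose $H\subseteq\mathbb F_q$ of size $q/d$. Then $|H^d|=Ls$, and we identify $H^d$ with $[L]\times[s]$. A \emph{message} is a map $y:H^d\to\mathbb F_2$, viewed as $L$ blocks of $s$ bits.

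Let $P_y$ be the polynomial over $\mathbb F_q$ of individual degree less than $|H|$ that extends $y$. Let $\pi:\mathbb F_q\to\mathbb F_2$ be $\mathbb F_2$-linear with $\pi(1)=1$. The \emph{codeword} of $y$ is the set
\[
C_y=\{(x,\pi(P_y(x))):x\in\mathbb F_q^d\}\subseteq\mathbb F_q^d\times\mathbb F_2 .
\]
The degree of $P_y$ is less than $q-1$, so $P_y$ sums to zero on every line. Call a line through $x_0$, with $x_0$ removed, a \emph{recovery set} for $x_0$. The bits of $C_y$ on any recovery set for $x_0\in H^d$ sum to $y(x_0)$. Each point has $\Delta=(N-1)/(q-1)$ pairwise disjoint recovery sets. In particular, distinct codewords differ in at least $\Delta$ places.

The ground set consists of disjoint copies $V_{i,\ell}$ of $\mathbb F_q^d\times\mathbb F_2$, for $i\in\{1,2\}$ and $\ell\in[L]$. Thus $n=4LN$. A \emph{slot} is a pair $\{(x,0),(x,1)\}$ within one copy. A set $S$ belongs to $\F$ if it satisfies the following.
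\begin{enumerate}
\item[(F1)] $S$ meets every slot.
\item[(F2)] Take any $\ell_1,\ell_2\in[L]$ and $t\in[s]$. Take any recovery set for $(\ell_2,t)$ in $V_{1,\ell_1}$ and any recovery set for $(\ell_1,t)$ in $V_{2,\ell_2}$. Then one can pick an element of $S$ from each of these $2(q-1)$ slots so that the picked bits sum to zero.
\end{enumerate}
Thus (F2) asks that block $\ell_2$ of the message in $V_{1,\ell_1}$ agree with block $\ell_1$ of the message in $V_{2,\ell_2}$. A test can be evaded by taking both elements of one of its slots.

The family is upwards closed. An infeasible set either misses a whole slot, or misses one element in each slot of a failed test. In both cases these missing elements meet every feasible set. So the blocker is $2q$-bounded. There are polynomially many tests, and separating the blocking inequalities of one test means finding a cheapest choice of bits with a prescribed parity. Hence the blocking relaxation has a polytime separation oracle.

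\subsection{A truthful gap of $n^{1/2-\epsilon}$}

Let $e=\lfloor\Delta/2\rfloor$. For a collection $\mathcal G$ of codewords in one copy, and a subset $S$ of that copy, define
\[
\rho_{\mathcal G}(S)=\min\Big\{|S|,\ N,\ \min_{C\in\mathcal G}\big(N-e+|S\setminus C|\big)\Big\}.
\]
This is a cost function (see Appendix~\ref{app:rank}). We extend it to $V$ by ignoring the other copies. If $S$ meets every slot then $N-e\le\rho_{\mathcal G}(S)\le N$. If also $\rho_{\mathcal G}(S)<N$, then $S$ coincides with some $C\in\mathcal G$ on all but fewer than $e$ slots. This $C$ is unique, and we say that $S$ \emph{decodes} to it.

\begin{proof}[Proof of Theorem~\ref{thm:blocker}]
We have $L=\Theta(n^{1/2-1/(2a-2)})$ and $q\le(\log_2n)^a$. So we may choose $a=O(1/\epsilon)$ such that $\alpha=n^{1/2-\epsilon}$ satisfies $\alpha q\log n=o(L)$.

For each $(\ell,\ell')\in[L]^2$, independently draw subsets $\A_{\ell\ell'},\B_{\ell\ell'}$ of $\{0,1\}^s$. They are uniform subject to having size $2^s/4$ and exactly one common member $\sigma_{\ell\ell'}$. Let $C_{1,\ell}\subseteq V_{1,\ell}$ encode $(\sigma_{\ell1},\dots,\sigma_{\ell L})$, and let $C_{2,\ell}\subseteq V_{2,\ell}$ encode $(\sigma_{1\ell},\dots,\sigma_{L\ell})$. The union of all these codewords is feasible. Put $Z_{i,\ell}=V_{i,\ell}\setminus C_{i,\ell}$.

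On the copy $V_{1,\ell}$, let $\rho_{1,\ell}$ be $\rho_{\mathcal G}$ for the codewords of $\A_{\ell1}\times\dots\times\A_{\ell L}$. On $V_{2,\ell}$, define $\rho_{2,\ell}$ likewise from $\B_{1\ell}\times\dots\times\B_{L\ell}$. Then $\rho_{i,\ell}(S)\le N-e+|S\cap Z_{i,\ell}|$. Finally draw $\ell_1,\ell_2\in[L]$ uniformly and independently. With $V_i=\bigcup_\ell V_{i,\ell}$, set
\[
f_i(S)=n^3|S\setminus V_i|+\sum_{\ell<\ell_i}|S\cap Z_{i,\ell}|+\rho_{i,\ell_i}(S).
\]

Condition on everything except $\ell_i$. The other agent's cost is then fixed, and Lemma~\ref{lem:chain} applies with $b(S)=n^3|S\setminus V_i|$ and $B=N-e$. Its hypothesis on $\OPT$ is witnessed by giving each agent its own codewords. Hence
\[
\E\,\rho_{i,\ell_i}(S_i)\le N-e+\alpha N(\log_2L+2)/L=N-e+o(e).
\]
Since $\OPT\le2N$, we have $S_1\subseteq V_1$ and $S_2\subseteq V_2$ except with probability $2\alpha N/n^3\le1/N$. When these inclusions hold, $S_i$ meets every slot of $V_i$, and so $\rho_{i,\ell_i}(S_i)\ge N-e$. By Markov's inequality, both sets $S_i\cap V_{i,\ell_i}$ decode with probability $1-o(1)$.

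Suppose they do. As $e<\Delta$, every message bit has a recovery set on which $S_i$ coincides with the decoded codeword. By (F2), block $\ell_2$ of agent $1$'s message equals block $\ell_1$ of agent $2$'s message. This block lies in $\A_{\ell_1\ell_2}\cap\B_{\ell_1\ell_2}$, so it is $\sigma_{\ell_1\ell_2}$.

Now $f_1$ depends on the pair with index $(\ell_1,\ell_2)$ only through $\A_{\ell_1\ell_2}$, and $f_2$ only through $\B_{\ell_1\ell_2}$. Take an instance of Theorem~\ref{thm:disj} with $u=2^s/4$. Pad both sets to size $u$ using disjoint pools of new elements, and map them into $\{0,1\}^s$ by a public random injection. Use the result as the pair with index $(\ell_1,\ell_2)$, and draw everything else publicly. If the sets intersect, the profile has the distribution above. So the parties find the common member with probability $1-o(1)$, and they can verify it. Each step of the mechanism takes $O(\log n)$ bits. Its communication is therefore $\Omega(2^s/\log n)$, and $s=n^{\Omega(1/a)}$.
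\end{proof}

\section{Conclusion}

Cost allocation and bounded blocker families are the basic tractable cases of multi-agent submodular minimization, and both have polynomial truthful gaps. Several questions are left open.

We have not optimized the exponent in Theorem~\ref{thm:main}, and we do not know the right one. That theorem also charges one step for a value of any size and takes the worst case over all inputs. We have not bounded the bit length of the hard reports. Finally, its proof uses in \eqref{eq:one} that each element goes to exactly one agent. Is there an efficient truthful-in-expectation mechanism with polylogarithmic ratio for $\F=\{V\}$ if an element may be bought more than once? Theorem~\ref{thm:blocker} shows that such a mechanism could not extend to bounded blocker families.

\appendix

\section{Smoothing a truthful mechanism}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
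The cone $\C$ has nonempty interior, which contains $\sqrt{|S|}$. Let $\xi_1,\xi_2,\xi_3$ be independent random cost functions with $\xi_i(V)\le1$, each having a smooth density with compact support in this interior. For an integer $M$, let agent $i$ report
\[
S\mapsto\tfrac1M\big\lfloor M(F_i(S)+\xi_i(S))\big\rfloor+M|S\cap N_i|,\qquad N_1=\emptyset,\quad N_2=A_3,\quad N_3=A_2 .
\]
Any further agents report $M|S|$. The distance from $F_i+\xi_i$ to the boundary of $\C$ is bounded below, so for large $M$ all reports are rational cost functions.

The distribution of the outcome, as a function of $F$, is the convolution of a bounded step function with a fixed smooth density. So its derivatives of each order are bounded uniformly in $F$ and $M$. By the Arzel\`a--Ascoli theorem, a subsequence converges as $M\to\infty$ to a rule satisfying (a) and (d). The expected reported cost is at most $\alpha(\OPT(F)+3)$. This gives (c), and shows that the limit uses only admissible partitions among the first three agents.

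Fix $F_{-i}$ and a cycle $F_i^1,\dots,F_i^r,F_i^{r+1}=F_i^1$. Sum \eqref{eq:ic} around the corresponding cycle of reports, using the same $\xi$ throughout. The noise and the penalties cancel, and rounding contributes $O(r/M)$. Averaging over $\xi$ and passing to the limit gives
\[
\sum_{l=1}^r\E_{(F_i^l,F_{-i})}\big[F_i^{l+1}(S_i)-F_i^l(S_i)\big]\ge0 .
\]
By Rockafellar's theorem on cyclically monotone maps \cite[Theorem 24.8]{Roc}, the law of $S_i$ is therefore a supergradient of a concave function of $F_i$. It is continuous, so it is the gradient. Normalized to vanish at $F_i=0$, that function is $P_i(F)=\int_0^1\E_{(\tau F_i,F_{-i})}F_i(S_i)\,d\tau$. This is smooth in all of $F$, which proves (b).
\end{proof}

\section{Submodularity of $\rho_{\mathcal G}$}\label{app:rank}

The function $\rho=\rho_{\mathcal G}$ is a minimum of monotone affine functions, and it vanishes at $\emptyset$. Take sets $S,S'$ and consider terms that attain $\rho(S)$ and $\rho(S')$. If these are the same term, or if one of them is $N$, then the submodular inequality is immediate.

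If they are $|S|$ and $N-e+|S'\setminus C|$, use
\[
|S\cap S'|+|(S\cup S')\setminus C|\le|S|+|S'\setminus C| .
\]
If they come from distinct codewords $C$ and $C'$, then $|C\cap C'|\le N-2e$, and so
\[
\rho(S\cup S')+\rho(S\cap S')\le N+|C\cap C'|+|S\setminus C|+|S'\setminus C'|\le\rho(S)+\rho(S').
\]

\end{document}
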